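# POSITIVE RECURRENT DENUMERABLE DECISION PROCESSES—THE COST OF STATIONARITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A controlled system moves on a denumerable set $I$ of states. When it is in state $i$, one of $K_i$ decisions is taken. Decision $k$ costs $w_{ik}$ and sends the system to state $j$ with probability $q_{ij}(k)$. We write $Y_t$, $\Delta_t$ and $W_t$ for the state, decision and cost at time $t=0,1,\dots$.

Following Derman [6], let $C$ be the class of all rules, possibly randomized and dependent on the whole history. Let $C'$ be the stationary Markovian rules and $C''$ the nonrandomized members of $C'$. Rules in $C''$ are written as functions $f$ of the state. For $R\in C$ put

$$Q_{T,R}(i)=(T+1)^{-1}\sum_{t=0}^T E_i^R W_t,\qquad Q_R(i)=\limsup_{T\to\infty}Q_{T,R}(i).$$

Three of the conditions of [6] will be used.

(A) Every $K_i$ is finite.

(B) The costs are bounded. We normalize them so that $0\le w_{ik}\le1$.

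(C) Under each $f\in C''$ the chain $\{Y_t\}$ is irreducible and positive recurrent.

Derman proved that some rule in $C''$ is optimal over $C$ if, in addition, the equations

$$g^f+v_i^f=w_{if(i)}+\sum_j q_{ij}(f(i))\,v_j^f,\qquad i\in I,\tag{1}$$

have solutions bounded uniformly in $i$ and $f$. Fisher and Ross [8] showed that this last hypothesis cannot simply be dropped. In their example, however, stationary rules come arbitrarily close to the optimum. Ross [10] gave an example in which they do not, but it violates (C).

Later results that cover all bounded costs assume some uniformity over the rules. Examples are a common Lyapunov function (Hordijk [9]), tightness or uniform integrability (Altman and Shwartz [2], Borkar [4]), and continuous dependence of the steady-state distribution on the rule. Cavazos-Cadena and Hernández-Lerma [5] prove that ten conditions of this kind are equivalent. See also Xia, Guo and Cao [11].

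We ask what (C) is worth without such uniformity. *If every stationary rule is positive recurrent, how much can be lost by using a stationary rule?* We have not found this question in the literature, and it has an exact answer.

Let $\pi_f$ be the steady-state distribution and $Q_f$ the average cost of $f\in C''$. Fix a state $0$, and define

$$c=\inf_{f\in C''}Q_f,\qquad g=\inf_{R\in C}Q_R(0),\qquad \tau_F=\inf_{f\in C''}\pi_f(F),\qquad \tau=\sup_{F\text{ finite}}\tau_F .$$

We call $\tau$ the *index* of the system. It does not involve the costs, and the tight case mentioned above is the case $\tau=1$. Under (A), (B) and (C) we prove the following.

(i) The index is positive, and

$$\frac{\tau c}{1-c+\tau c}\le g\le c.\tag{2}$$

For $0<\tau<1$ and $0<c<1$, every $g$ allowed by (2) occurs. It occurs even in a system in which all stationary rules, randomized or not, have the same average cost $c$. For a given index the largest possible loss $c-g$ is $(1-\sqrt\tau)/(1+\sqrt\tau)$.

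(ii) The index is $1$, and a rule in $C''$ is optimal, as soon as the recurrence time of state $0$ has a finite moment of some order greater than one under each $f\in C''$. Neither the order nor the moment need be uniform in $f$.

(iii) An optimal rule in $C$ always exists, whatever the index.

It is no harder to treat several costs at once. Let $\Sigma$ be the set of probability vectors in $\mathbb R^d$. We speak of *vector costs* when $w_{ik}\in\Sigma$; a scalar cost $w$ corresponds to the vector $(w,1-w)$. Inequalities between vectors are componentwise, and $|u|$ is the sum of the components of $u\ge 0$. Let $S$ be the closed convex hull of the vectors $Q_f$, $f\in C''$. The relation behind (2) is that every limiting cost vector $x$ of every rule satisfies

$$\tau\beta\,y\le x\le\beta\,z\tag{3}$$

for some $y,z\in S$ and $\beta>0$.

Section 2 constructs systems that realize (3), and Section 3 proves that (3) always holds. Sections 4 and 5 prove (ii) and (iii). Throughout, $\sigma_F=\min\{t\ge1:Y_t\in F\}$, $\sigma_j=\sigma_{\{j\}}$ and $\sigma=\sigma_0$. A *cycle* runs from a visit to $0$ up to, but not including, the next visit.

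**2. Counterexamples.** The ladder below is adapted from Fisher and Ross [8]. The new feature is that one decision exposes the system to two excursions of very different lengths. A stationary rule pays for both. A rule that climbs the ladder at a suitable speed meets the shorter kind with its full frequency and the longer kind only finitely often.

THEOREM 1. *Let $0<\tau<1$. Suppose $x,y,z\in\Sigma$ satisfy* (3) *for some $\beta>0$, and all components of $y$ are positive. Then there is a system with vector costs and $K_i\le2$ such that*

(a) *condition* (C) *holds, and $S$ is the segment from $y$ to $z$;*

(b) *the index is $\tau$;*

(c) *under some nonrandomized rule, with $Y_0=0$, $(T+1)^{-1}\sum_{t\le T}W_t\to x$ almost surely.*

PROOF. Put

$$u'=\frac{x}{\tau\beta}-y,\qquad u''=\frac z\tau-\frac{x}{\tau\beta},\qquad a'=|u'|,\qquad a''=|u''|.$$

Both vectors are nonnegative, and $\theta=a'+a''$ equals $1/\tau-1$. Choose $\eta>0$ so small that, with $\kappa=5/3+\eta\theta$, the vector

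$$y_0=\tfrac35\{\kappa y-\eta(u'+u'')\}$$

is nonnegative. Then $y_0\in\Sigma$. Let $L=\kappa/\tau$.

The states are $0$, the *rungs* $n=1,2,\dots$, and the *side states* $n'$ and $n''$. If $a'=0$ or $a''=0$, omit the corresponding side states and the corresponding terms below. The cost is $y_0$ at $0$ and on the rungs, $u'/a'$ at $n'$, and $u''/a''$ at $n''$. Only the rungs have two decisions. The transitions are as follows, with all remaining probability going to state $0$.

| From | Transitions |
|---|---|
| $0$ | for each $n$: to $n$ with probability $4^{-n}$, to $n'$ with $\eta a'/(L4^n)$, to $n''$ with $\eta a''/(L16^n)$ |
| $n$, decision 1 | to $n+1$ with probability $1/2$ |
| $n$, decision 2 | to $n$ with probability $1/2$, to $n'$ with $\kappa a'/(2L)$, to $n''$ with $\kappa a''/(2L4^n)$ |
| $n'$ | to $n'$ with probability $1-1/(L2^n)$ |
| $n''$ | to $n''$ with probability $1-1/(L8^n)$ |

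These are legitimate probabilities because $L\ge\max(1,\kappa\theta,\eta\theta)$.

(a) State $0$ leads to every state and every state leads to $0$, so each $f$ gives an irreducible chain. A cycle enters the rungs with probability $1/3$. It then stays on them for a geometric time of mean $2$, whatever the decisions. Hence state $0$ and the rungs contribute $\frac53y_0$ to the expected cost of a cycle. Side states entered directly from $0$ contribute $\sum_n\eta2^{-n}(u'+u'')$. We call the sum of these costs the *basic cost* of the cycle. Its law does not depend on the rule, and its mean is $\kappa y$.

Each use of decision 2 at rung $m$ adds an expected cost $\kappa2^{m-1}(u'+u'')$. Suppose the rungs are entered at $n$, and $m$ is the first rung at or above $n$ with $f(m)=2$. Then $m$ is reached with probability $2^{n-m}$, and once reached it is occupied twice on average. The added cost is therefore $\kappa2^n(u'+u'')$. So the expected cost of a cycle is

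$$\kappa\{y+\lambda_f(u'+u'')\}=\kappa\{(1-\lambda_f)y+\lambda_f z/\tau\},\tag{4}$$

where $\lambda_f$ is the sum of $2^{-n}$ over those $n$ for which such an $m$ exists. Adding components, the mean cycle length is $\kappa(1+\lambda_f\theta)\le\kappa/\tau$. Thus (C) holds and $Q_f$ lies between $y$ and $z$. The rules that always take decision 1, or always decision 2, give the endpoints.

(b) Let $F_m$ consist of $0$ and the states $n,n',n''$ with $n\le m$. A cycle reaches a rung above $m$ with probability at most $\sum_n4^{-n}2^{n-m-1}=2^{-m-1}$. Its expected time in $F_m$ is therefore at least $\kappa-(1+\eta\theta)2^{-m}$. Dividing by $\kappa/\tau$ shows that the index is at least $\tau$.

Let $f_m$ take decision 2 at rung $m$ only, so that $\lambda_{f_m}=1-2^{-m}$. If a finite set $F$ contains neither $m'$ nor $m''$, the expected time in $F$ during a cycle under $f_m$ is at most $\kappa$. Hence $\limsup_m\pi_{f_m}(F)\le\tau$ for every finite $F$, and the index is $\tau$.

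(c) In the $l$-th cycle use $f_m$, where $4^{m-1}\le l<4^m$. The cycles are independent. The cost of the $l$-th is

$$X_l+U_l'\,u'/a'+U_l''\,u''/a'',$$

where $X_l$ is the basic cost and $U_l'$, $U_l''$ are the times spent in $m'$, $m''$ after entry from rung $m$. The averages of the $X_l$ tend almost surely to $\kappa y$.

A geometric sojourn of mean $N$ has second moment at most $2N^2$. Therefore

$$EU_l'=\kappa a'(1-2^{-m}),\qquad E(U_l')^2\le 2L2^m\kappa a'=O(l^{1/2}).$$

By Kolmogorov's criterion the averages of the $U_l'$ tend almost surely to $\kappa a'$. On the other hand,

$$P\{U_l''>0\}\le\kappa a''/(L8^m)\le l^{-3/2},$$

so almost surely $U_l''=0$ for all large $l$.

The cost per cycle thus tends to $\kappa(y+u')$, a positive multiple of $x$, and the time per cycle tends to $\kappa|y+u'|$. This proves (c) along the ends of cycles. The ratio of successive end times tends to $1$ and the costs are bounded, so (c) follows. ∎

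For a scalar example, let $0<c<1$ and take

$$y=z=(c,1-c),\qquad \beta=(1-c+\tau c)^{-1},\qquad x=\beta\,(\tau c,\,1-c).\tag{5}$$

The states $n'$ then cost $0$, the states $n''$ cost $1$, and all others cost $c$. Every $f\in C''$ has average cost $c$, while the rule in (c) attains the left side of (2). With $\tau=1/9$ and $c=3/4$, for instance, it pays $1/4$.

**3. Bounds.** Conditions (A) and (C) are assumed throughout this section. With the product topology, $C''$ is a compact metrizable space. The probability of a given finite history is continuous in $f$. By summation, the expectation of a nonnegative function of the history up to $\sigma$ is lower semicontinuous in $f$. The probability of an event determined by a fixed finite time is continuous, since both it and its complement have lower semicontinuous probabilities.

For $j\ne0$ the probabilities $P_0^f\{\sigma_j<\sigma\}$ and $P_j^f\{\sigma<\sigma_j\}$ are positive and lower semicontinuous. They therefore have a common lower bound $\delta_j>0$ independent of $f$. Put $\delta_0=1$. From any initial state, the expected number of visits to $j$ before $\sigma$ is at most $1/\delta_j$. Cutting the path at its visits to a finite set $F\ni0$ gives, for $h\ge0$,

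$$E_i^f\sum_{t<\sigma}h(Y_t)\le\sum_{j\in F\cup\{i\}}\delta_j^{-1}E_j^f\sum_{t<\sigma_F}h(Y_t).\tag{6}$$

LEMMA 1. *Let $\varphi\ge0$ be nondecreasing on $[0,\infty)$, and suppose $E_0^f\varphi(\sigma)<\infty$ for each $f\in C''$. Then there is a finite set $F\ni0$ such that $\sup_fE_i^f\varphi(\sigma_F/2)<\infty$ for every $i$.*

PROOF. By the Markov property,

$$E_i^f\varphi(\sigma)\le\delta_i^{-1}E_0^f\varphi(\sigma)<\infty.\tag{7}$$

The closed sets $\{f:E_0^f\varphi(\sigma)\le n\}$ cover $C''$. By Baire's theorem, one of them contains all rules that agree with some $f_0$ on some finite set $F\ni0$.

Let $i\notin F$. Starting from $i$, the law of $\sigma_F$ is unchanged if $f$ is replaced by $f_0$ on $F$. Since $\sigma_F\le\sigma$, (7) gives

$$E_i^f\varphi(\sigma_F)\le n/\delta_i\qquad\text{for all }f\in C'',\ i\notin F.\tag{8}$$

Now let $i\in F$ and fix a decision $k$. Apply Baire's theorem to $E_i^f\varphi(\sigma)$ on the compact set $\{f:f(i)=k\}$. The same replacement argument gives a finite set $H\supset F$ such that $E_i^f\varphi(\sigma_H)$ is bounded over all $f$ with $f(i)=k$. Now

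$$\varphi(\sigma_F/2)\le\varphi(\sigma_H)+\varphi(\sigma_F-\sigma_H).$$

The difference $\sigma_F-\sigma_H$ is either zero or the passage time to $F$ from one of the finitely many states of $H\setminus F$. By (8), the last term also has bounded expectation. There are finitely many $k$, so the lemma follows. ∎

We shall use the theorem that, under (A), a discounted problem with bounded costs has an optimal rule in $C''$ (Blackwell [3]). Divert all transitions into $0$ to a costless absorbing state. The theorem then shows that, for bounded real $h$ and $0<\alpha<1$, both the minimum and the maximum over $R\in C$ of

$$E_i^R\sum_{t<\sigma}\alpha^th(Y_t,\Delta_t)\tag{9}$$

are attained in $C''$. The next lemma is in substance due to Fisher [7].

LEMMA 2. *For each $i$, $M_i=\sup_{R\in C}E_i^R\sigma$ is finite. In particular $\tau\ge1/M_0>0$.*

PROOF. Lemma 1 with $\varphi(t)=t$, and (6) with $h=1$, show that $\sup_fE_i^f\sigma<\infty$. This number bounds (9), with $h=1$, for every $R$ and $\alpha$. Let $\alpha\uparrow1$. Finally, $\pi_f(0)=1/E_0^f\sigma\ge 1/M_0$. ∎

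Condition on the first visit to $j$ at or after time $n$. For every $R\in C$ this gives

$$E_0^R\,\#\{t:n\le t<\sigma,\ Y_t=j\}\le M_jP_0^R\{\sigma>n\}\le M_0M_j/n.\tag{10}$$

Let $\mu_R(j,k)$ be the expected number of times $t<\sigma$ with $(Y_t,\Delta_t)=(j,k)$, given $Y_0=0$. For a measure $\mu$ on the pairs $(j,k)$, write $|\mu|$ for its mass, $\mu(F)$ for the mass of the pairs with $j\in F$, and $\mu(w)=\sum\mu(j,k)w_{jk}$. Let $\mathcal M$ be the set of mixtures $\int\mu_f\,\nu(df)$, where $\nu$ is a probability measure on $C''$.

The following lemma is of a kind familiar from the convex analytic approach [1], [4]. We prove it because uniform integrability of $\sigma$ is not available here.

LEMMA 3. *The set $\mathcal M$ is convex, is compact under pointwise convergence, and contains $\mu_R$ for every $R\in C$. For vector costs, each $\mu\in\mathcal M$ satisfies*

$$1\le|\mu|\le M_0,\qquad \mu(w)/|\mu|\in S,\qquad \mu(F)\ge\tau_F|\mu|\quad(F\text{ finite}).\tag{11}$$

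PROOF. By (10), $\mu_f(j,k)$ is a uniform limit of continuous functions of $f$. Hence $\mathcal M$ is a continuous affine image of the weakly compact convex set of probability measures on $C''$.

Suppose $\mu_R\notin\mathcal M$. By the separation theorem in the product topology, there is a real function $h$ of finite support with $\mu_R(h)<\min_f\mu_f(h)$. By (10), the quantity (9) with $i=0$ tends to its undiscounted value as $\alpha\uparrow1$, uniformly over $C$. For $\alpha$ near $1$, the rule $R$ would then make (9) smaller than any $f$ does. This is impossible.

Finally, $\mu_f(w)=|\mu_f|Q_f$ and $\mu_f(F)=|\mu_f|\pi_f(F)$. Integration with respect to $\nu$ gives (11). ∎

A rule $R\in C'$ has average cost $\mu_R(w)/|\mu_R|$, which lies in $S$. Thus $c$ is also the infimum over $C'$, and in example (5) every rule in $C'$ has average cost $c$.

THEOREM 2. *Suppose* (A) *and* (C) *hold and the costs are vector costs. For every $R\in C$ and $i\in I$, each limit point $x$ of $Q_{T,R}(i)$ satisfies* (3) *for some $y,z\in S$ and $\beta\ge1$. This remains true if $R$ is allowed to depend on $T$.*

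PROOF. Consider the cycles that begin at times $0,\dots,T$. Let $B_T(j,k)$ be the expected number of occurrences of $(j,k)$ in these cycles. Let $A_T(j,k)$ count only the occurrences at times up to $T$. The expected time before the first visit to $0$ is at most $M_i$, so

$$A_T(w)/(T+1)-Q_{T,R}(i)\to0.$$

At most one of the cycles extends beyond $T$. Conditioning on its first visit to $j$ after $T$ gives

$$0\le B_T(j,k)-A_T(j,k)\le M_j.\tag{12}$$

Let $n_T\le T+1$ be the expected number of these cycles; it is positive for large $T$. After each history ending at $0$, the continuation of $R$ is again a rule. Lemma 3 therefore gives $B_T=n_T\mu_T$ with $\mu_T\in\mathcal M$.

Start with a sequence of $T$ along which $Q_{T,R}(i)\to x$. Pass to a subsequence along which

$$\frac{n_T}{T+1}\to\gamma,\qquad|\mu_T|\to m,\qquad\frac{\mu_T(w)}{|\mu_T|}\to z\in S,\qquad\mu_T\to\mu\in\mathcal M\ \text{ pointwise}.$$

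Put $\beta=\gamma m$ and $y=\mu(w)/|\mu|\in S$. Since $A_T\le B_T$, we have $x\le\beta z$. Adding components gives $\beta\ge1$.

By (12), $A_T/(T+1)\to\gamma\mu$ pointwise. Fatou's lemma gives $x\ge\gamma\mu(w)=\gamma|\mu|y$. For each finite $F$, (A) and (11) give

$$|\mu|\ge\mu(F)=\lim\mu_T(F)\ge\tau_Fm.$$

Hence $|\mu|\ge\tau m$, and $x\ge\tau\beta y$. ∎

The left inequality in (3) is related to the known fact that pointwise limits of state-decision frequencies are multiples of stationary ones (Altman [1], Chapter 4). The right inequality controls the mass that those limits lose.

COROLLARY 1. *Under* (A), (B) *and* (C), *for every $R\in C$ and $i\in I$,*

$$\liminf_{T\to\infty}Q_{T,R}(i)\ \ge\ \frac{\tau c}{1-c+\tau c}\ \ge\ c-\frac{1-\sqrt\tau}{1+\sqrt\tau}.\tag{13}$$

*In particular, $g=0$ only if $c=0$. Conversely, if $0<\tau<1$ and $0<c<1$, each $g$ satisfying* (2) *occurs in a system of index $\tau$ satisfying* (A), (B) *and* (C) *in which every rule of $C'$ has average cost $c$.*

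PROOF. Apply Theorem 2 to the costs $(w,1-w)$. A limit point $\xi$ of $Q_{T,R}(i)$ satisfies $\xi\ge\tau\beta c$ and $1-\xi\le\beta(1-c)$. Hence $(1-c)\xi\ge\tau c(1-\xi)$, which is the first inequality. The concave function $c-\tau c/(1-c+\tau c)$ of $c$ is greatest at $c=1/(1+\sqrt\tau)$. This gives the second inequality, with equality at that point.

In example (5), Theorem 1(c) and (13) show that $g$ equals the left side of (2). Now replace $w$ by $c+\lambda(w-c)$, where $0\le\lambda\le1$. The stationary costs remain equal to $c$, and the optimal cost becomes $c+\lambda(g-c)$. ∎

**4. Sufficient conditions.** We next show that the condition $\tau=1$ can be verified one rule at a time. Continuing the lettering of [6], consider

(G) There is a nondecreasing $\varphi\ge0$ with $\varphi(t)/t\to\infty$ such that $E_0^f\varphi(\sigma)<\infty$ for each $f\in C''$.

No bound uniform in $f$ is required. The choice $\varphi(t)=t\log(1+t)$ shows that (G) holds if each $f$ has $E_0^f\sigma^p<\infty$ for some $p=p(f)>1$. In particular it holds if each of the chains is geometrically ergodic, at whatever rate.

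THEOREM 3. *Under* (A) *and* (C), *condition* (G) *is equivalent to $\tau=1$. If* (A), (B), (C) *and* (G) *hold, there is an $f^*\in C''$ such that $Q_{f^*}\le\liminf_TQ_{T,R}(i)$ for all $R\in C$ and $i\in I$.*

PROOF. Assume (G) and take $F$ from Lemma 1. For $j\in F$, a finite set $H$, and $n\ge1$,

$$E_j^f\,\#\{t<\sigma_F:Y_t\notin H\}\le\sum_{t<n}P_j^f\{Y_t\notin H\}+E_j^f(\sigma_F-n)^+.$$

For large $n$ the last term is at most $E_j^f\varphi(\sigma_F/2)\cdot\sup_{t>n}t/\varphi(t/2)$. By Lemma 1 this tends to $0$ uniformly in $f$. For fixed $n$, the sum is continuous in $f$ and decreases to $0$ as $H\uparrow I$. By Dini's theorem it does so uniformly. Hence (6) gives $\sup_f\mu_f(I\setminus H)\to0$. Since $\pi_f(I\setminus H)\le\mu_f(I\setminus H)$, we obtain $\tau=1$.

Conversely, (10) and (11) give

$$E_0^f(\sigma-n)^+\le M_0(1-\tau_H)+\frac{M_0}n\sum_{j\in H}M_j .$$

If $\tau=1$, the laws of $\sigma$ are therefore uniformly integrable. The criterion of de la Vallée Poussin then gives (G).

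When $\tau=1$, the bound $\mu_f(I\setminus H)\le M_0(1-\tau_H)$ also shows that $\mu_f(w)$ and $|\mu_f|$ are uniform limits of continuous functions of $f$. So $Q_f$ attains its infimum $c$ at some $f^*$, and (13) completes the proof. ∎

That tightness yields a stationary optimal rule is known [2], [4], [5]. The new point is that tightness follows from (G). One consequence is that the uniformity in $f$ can be removed from Derman's existence theorem.

COROLLARY 2. *Suppose* (A), (B) *and* (C) *hold, and that for each $f\in C''$ separately the equations* (1) *have a bounded solution. Then some rule in $C''$ is optimal over $C$.*

PROOF. Theorem 1 of [6] states that $f$ is optimal if, for every $i$, the decision $f(i)$ minimizes $w_{ik}+\sum_jq_{ij}(k)v_j^f$, where $v^f$ is a bounded solution of (1). We may therefore suppose that no $f$ has this property.

Fix $f$. Obtain $f'$ from it by a strictly improving change at a single state $l$. Averaging with respect to $\pi_{f'}$ shows that $\epsilon=g^f-g^{f'}>0$. The bounded function $h=v^f-v^{f'}$ satisfies

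$$\sum_jq_{ij}(f(i))h_j=h_i+\epsilon,\qquad i\ne l.$$

Optional stopping gives $E_i^f\sigma_l\le2\sup|h|/\epsilon$ for $i\ne l$. Hence $\sup_iE_i^f\sigma<\infty$, so $\sigma$ has a geometric tail under $f$. Since $f$ was arbitrary, (G) holds and Theorem 3 applies. ∎

**5. Existence.** When $\tau<1$ the stationary rules may all be far from optimal, but the infimum $g$ is still attained. Constancy of the optimal cost under reachability conditions, and the existence of $\epsilon$-optimal rules, are treated in much greater generality by Yu [12]. Our concern is exact attainment.

A change from one nearly optimal rule to a better one may be followed by a long expensive period, which the upper limit would detect. We avoid this by choosing the time of each change at random from many widely separated times.

THEOREM 4. *Under* (A), (B) *and* (C) *there is a rule $R^*\in C$ such that $Q_{R^*}(i)=g\le Q_R(i)$ for all $R\in C$ and $i\in I$.*

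PROOF. Let $g_*=\inf_{i,R}Q_R(i)$, and choose $i_n$ and $R_n$ with $Q_{R_n}(i_n)<g_*+1/n$. A rule may depend on $Y_0$, so it suffices to attain $g_*$ from an arbitrary fixed initial state $i$. Fix also some $f\in C''$.

For a rule $D$ and a time $s$, define $D[s,n]$ as follows. It follows $D$ before time $s$, then follows $f$ until the system is in state $i_n$, and then starts $R_n$ afresh. The time $\rho$ at which it starts $R_n$ is almost surely finite by (C). Therefore

$$|Q_{T,D[s,n]}(i)-Q_{T,R_n}(i_n)|\le E\min\{1,\rho/(T+1)\}\to0.\tag{14}$$

We construct rules $D_n$ and times $T_1<T_2<\cdots$ such that

$$Q_{T,D_n}(i)\le g_*+1/n\qquad(T\ge T_n).\tag{15}$$

Any $D_1$ will do, with $T_1=1$. Given $D_n$ and $T_n$, use (14) to choose successively $T_n=s_1<s_2<\dots<s_{n+1}=T_{n+1}$ so that

$$Q_{T,D_n[s_l,n+1]}(i)\le g_*+1/(n+1)\qquad(T\ge s_{l+1},\ 1\le l\le n).\tag{16}$$

Let $D_{n+1}$ draw $l$ uniformly from $1,\dots,n$ and follow $D_n[s_l,n+1]$. Taking conditional probabilities of the decisions given the history makes this a member of $C$. It may be taken to agree with $D_n$ before time $T_n$. By (16), it satisfies (15) with $n+1$ in place of $n$.

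Suppose now that $s_r\le T<s_{r+1}$. The components with $l<r$ obey (16). Those with $l>r$ have so far followed $D_n$, and so obey (15). The remaining component has probability $1/n$ and average cost at most $1$. Hence

$$Q_{T,D_{n+1}}(i)\le g_*+2/n\qquad(T_n\le T<T_{n+1}).$$

Let $R^*$ agree with $D_n$ before time $T_n$, for every $n$. The last inequality gives $Q_{R^*}(i)\le g_*$. Taking $i=0$ shows that $g=g_*$. ∎

**6. Remarks.** The lower bound also holds along sample paths. Let $Z=\limsup_T(T+1)^{-1}\sum_{t\le T}W_t$. Under (A), (B) and (C), Fatou's lemma and Theorem 4 show that the conditional expectation of $Z$, given any finite history, is at least $g$. Martingale convergence then gives $Z\ge g$ almost surely under every rule.

Irreducibility is essential in Theorem 3. In example (5) put $\eta=0$, and let state $0$ lead to rung $1$ with probability $1/3$ and otherwise to itself. Under each $f\in C''$, state $0$ is then reached in finite mean time from every state, and its recurrence time has a geometric tail. Each such rule has average cost $c$. Yet the rule of Theorem 1(c) now has a limiting cost vector proportional to $y+\frac23u'$, so its average cost is strictly less than $c$.

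The optimal rule of Theorem 4 is randomized and depends on the history. We do not know whether (A), (B) and (C) always permit an optimal rule whose decision is a nonrandom function of the current state and the time.
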